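# Using Orthogonal Residuals to Identify Peer Influence in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main identification theorem of Cristali and Veitch [CV22, Theorem 4]. It asserts that an outcome regression adjusted for node embeddings, averaged over a sparse network, converges to the causal effect of peer contagion. No proof of the statement as printed is possible, because it is false: we give a model that satisfies all of its hypotheses, in which the adjusted average tends to $3/4$ and the causal estimand tends to $1/2$. We prove a corrected statement instead. The key observation is that the node-level errors of a sufficient embedding are orthogonal. This yields identification in a few lines, on any network, with mean squared error $O(1/n)$. Sparsity is needed only to show that the causal estimand concentrates, which we prove for graphon networks. Examples show that none of our corrections can be dropped.

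## 1 Introduction

We ask when adjusting for a node embedding separates peer influence from homophily.

**Example.** Each person lives in one of two cities, chosen by a fair coin, and residents of the same city are paired off as friends. By the end of the study, everyone in the first city is vaccinated and nobody in the second is, so there is no contagion. The treatment, a vaccination reminder, reaches a person with probability $3/4$ in the first city and $1/4$ in the second. Exchanging the cities leaves the network unchanged. The network therefore says nothing about any one person's outcome, even given their friend's treatment. Yet a person whose friend was treated is vaccinated with probability $3/4$, while treating everybody would vaccinate only half of the population.

Cristali and Veitch [CV22] propose to adjust for any node-level proxy that makes the outcome conditionally independent of the edges. Their argument identifies each node's effect by blocking backdoor paths. It then applies a law of large numbers separately to the causal average and to the adjusted average, and compares the two means.

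In the example, a constant proxy meets their condition and gives the wrong answer. Their law of large numbers also needs further hypotheses. **We therefore do not prove their theorem at its printed strength.** We obtain its conclusion under corrected hypotheses, in three steps:

1. Prove that the causal estimands concentrate on graphon networks, under the original sparsity condition (Section 3).

2. Subtract the adjusted average from the causal average and observe that the terms are orthogonal (Section 4). This is the simplification. It replaces the backdoor argument, the second law of large numbers, and the comparison of means, and it does not use the first step.

3. Refute the printed statement, and show that each correction is needed (Section 5).

No result of [CV22] is used in the proofs.

## 2 Setup

Let $G_n$ be an undirected network on $n\ge 3$ nodes, with adjacency matrix $A$ and $A_{ii}=0$. Node $i$ has latent attributes $C_i$, treatment $T_i$ and outcome $Y_i$. Write $C=(C_i)_i$ and $C_{-i}=(C_j)_{j\ne i}$. The model of [CV22] is

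$$
\begin{aligned}
C_i&\leftarrow f_C[\varepsilon_{C_i}]; &\qquad A_{ij}&\leftarrow f_A[C,\varepsilon_{ij}];\\
T_i&\leftarrow f_T[C_i,\varepsilon_{T_i}]; & Y_i&\leftarrow f_Y[V_i,C_i,\varepsilon_{Y_i}],
\end{aligned}
\tag{2.1}
$$

where $V_i:=S_Y(\{T_j:A_{ij}=1\})$ is the aggregated treatment. The noise variables are independent and identically distributed.[^1] The rule for the edge $ij$ may use the whole list $C$, and in particular its length $n$.

The network is a *graphon network* if, given $C$, the edges are independent with $\mathbb P(A_{ij}=1\mid C)=w_n(C_i,C_j)$, for some symmetric measurable $w_n$. We impose no regularity on $w_n$. For any network, let $\delta_n$ be the probability that two distinct, uniformly chosen nodes have a common neighbor.

[^1]: The noise is also described in [CV22] as independent of the network. The network is a function of the noise, so this cannot hold jointly unless the network is nonrandom, and we do not assume it.

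## 3 Concentration of the causal estimand

Fix an intervention $T\leftarrow t^*$, and let $v_i^*:=S_Y(\{t_j^*:A_{ij}=1\})$, which is a function of $G_n$. Define

$$
Y_i(v):=f_Y[v,C_i,\varepsilon_{Y_i}],\qquad Y_i^*:=Y_i(v_i^*),\qquad \bar Y^*:=\frac1n\sum_i Y_i^*.
$$

We take each $Y_i(v)$ to be integrable. The intervention changes neither $C$ nor $G_n$, so the two causal estimands of [CV22] are

$$
\psi_{t^*}^{\text{full info}}=\mathbb E[\bar Y^*\mid C,G_n],\qquad \psi_{t^*}=\mathbb E[\bar Y^*\mid G_n].
\tag{3.1}
$$

Both have mean $\mu_n:=\mathbb E\bar Y^*$. Our first result bounds their fluctuations about it. The proof is in Appendix A.

**Theorem 1** (Concentration on sparse networks). *Let $G_n$ be a graphon network, and suppose that $\operatorname{Var}(Y_i^*)\le M$ for all $i$. Then*

$$
\mathbb E|\psi_{t^*}-\mu_n|\le \mathbb E|\psi_{t^*}^{\text{full info}}-\mu_n|\le 4\sqrt M\left(\frac1n+5\sqrt{\delta_n}\right)^{1/4}.
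$$

The variance bound concerns the outcomes under the intervention. It is stated for $Y_i$ in [CV22], but the proof there applies it to interventional quantities. Both versions hold if $f_Y$ is bounded.

## 4 Causal identification of peer effects using orthogonal residuals

We now compare the causal estimands with an observational quantity. Let $\lambda_i\in\mathbb R^k$ be a proxy for the attributes of node $i$.

**Definition 1.** *The vertex conditional outcome model and the adjusted average are*

$$
m_i(v,\lambda_i):=\mathbb E[Y_i\mid V_i=v,\lambda_i]=\frac{\mathbb E[Y_i1_{\{V_i=v\}}\mid\lambda_i]}{\mathbb P(V_i=v\mid\lambda_i)},
\qquad
\widetilde\psi_{t^*}:=\frac1n\sum_i m_i(v_i^*,\lambda_i).
$$

The function $m_i$ is written $m_{G_n}$ in [CV22]. Their positivity condition, (ii) below, makes the ratio well defined. It also forces the set of values $v$ to be countable.

**Theorem 2** (Identification on an arbitrary network). *Suppose that $\operatorname{Var}(Y_i^*)\le M$ for all $i$, and that for all $i$ and $v$,*

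(i) $\mathbb E[Y_i(v)\mid\lambda_i,G_n,C_{-i}]=\mathbb E[Y_i(v)\mid\lambda_i]$;

(ii) $\mathbb P(V_i=v\mid\lambda_i)>0$;

(iii) $\lambda_i$ *is $C_i$-measurable.*

*Then $\mathbb E[Y_i^*\mid G_n,\lambda_i]=m_i(v_i^*,\lambda_i)$ and $\psi_{t^*}=\mathbb E[\widetilde\psi_{t^*}\mid G_n]$. Moreover,*

$$
\mathbb E\big(\psi_{t^*}^{\text{full info}}-\widetilde\psi_{t^*}\big)^2\le \frac Mn.
\tag{4.1}
$$

*Proof.* Let $\mathcal F_i$ be generated by $\lambda_i$, $G_n$ and $(C_j,\varepsilon_{T_j},\varepsilon_{Y_j})_{j\ne i}$. The noise variables in this list are jointly independent of $(C,G_n,\varepsilon_{Y_i})$, so (i) gives

$$
\mathbb E[Y_i(v)\mid\mathcal F_i]=\mathbb E[Y_i(v)\mid\lambda_i].
\tag{4.2}
$$

Since $A_{ii}=0$, both $V_i$ and $v_i^*$ are $\mathcal F_i$-measurable. Multiplying (4.2) by $1_{\{V_i=v\}}$ and conditioning on $\lambda_i$ shows, by (ii), that its right side is $m_i(v,\lambda_i)$. Multiplying instead by $1_{\{v_i^*=v\}}$ and summing over $v$ gives

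$$
\mathbb E[Y_i^*\mid\mathcal F_i]=m_i(v_i^*,\lambda_i).
\tag{4.3}
$$

The first two claims follow by the tower property.

Let $R_i:=Y_i^*-m_i(v_i^*,\lambda_i)$. By (4.3), $\mathbb E[R_i\mid\mathcal F_i]=0$ and $\mathbb ER_i^2\le M$. For $j\ne i$, (iii) shows that $R_j$ is a function of $(G_n,C_j,\varepsilon_{Y_j})$, so it is $\mathcal F_i$-measurable. Hence $\mathbb E[R_iR_j]=0$, and the average $\bar R$ satisfies $\mathbb E\bar R^2\le M/n$. Finally, $\psi_{t^*}^{\text{full info}}-\widetilde\psi_{t^*}=\mathbb E[\bar R\mid C,G_n]$, so Jensen's inequality gives (4.1). □

Conditions (ii) and (iii) are those of [CV22]. Condition (i) replaces their requirement $Y_i\perp\!\!\!\perp A_{ij}\mid(\lambda_i,v_i^*)$. It asks only for mean independence, but from the whole network together with the other nodes' attributes.

Cristali and Veitch motivate their requirement by two kinds of embedding: those that predict the outcome, and those that predict the edges [CV22, Section 5.1]. Given (iii), the exact form of either property implies (i). To see this, note first that $\mathbb E[Y_i(v)\mid C,G_n]=\mathbb E[Y_i(v)\mid C_i]$.

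- *Outcome sufficiency.* If $\mathbb E[Y_i(v)\mid C_i]$ is a function of $\lambda_i$, then both sides of (i) equal that function.

- *Edge sufficiency.* If the law of $G_n$ given $C$ depends only on $(\lambda_j)_j$, then $G_n\perp\!\!\!\perp C_i\mid(\lambda_i,C_{-i})$. Also $C_{-i}\perp\!\!\!\perp C_i$. So the law of $C_i$ given $(\lambda_i,G_n,C_{-i})$ is its law given $\lambda_i$, and (i) follows.

Theorem 2 already identifies the limiting causal effect whenever that limit exists, with no sparsity or graphon assumption. Appendix B gives the short deduction.

**Corollary 3** (Identification of the limit). *Assume the conditions of Theorem 2 for every $n$, with the same $M$, and let $\psi\in\mathbb R$. Then $\psi_{t^*}^{\text{full info}}\to\psi$ in probability if and only if $\widetilde\psi_{t^*}\to\psi$ in probability. In that case $\psi_{t^*}\to\psi$ in probability as well.*

Combining the two theorems gives the corrected form of [CV22, Theorem 4].

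**Theorem 4** (Corrected main theorem). *Assume the conditions of Theorem 2 for every $n$, with the same $M$. Suppose that the $G_n$ are graphon networks with $\delta_n\to0$. Then*

$$
\widetilde\psi_{t^*}-\mu_n,\qquad \psi_{t^*}^{\text{full info}}-\mu_n,\qquad \psi_{t^*}-\mu_n
$$

*all tend to $0$ in $L^1$. In particular, the three quantities $\widetilde\psi_{t^*}$, $\psi_{t^*}^{\text{full info}}$ and $\psi_{t^*}$ converge in probability to a real number $\psi$ if and only if $\mu_n\to\psi$.*

*Proof.* Apply Theorem 1, the bound (4.1), and the triangle inequality. □

## 5 Validity of the original conditions

The printed hypotheses of [CV22, Theorem 4] are (ii) and (iii) above, together with

$$
Y_i\perp\!\!\!\perp A_{ij}\mid(\lambda_i,v_i^*)\ \text{ for all }i,j,\qquad \operatorname{Var}(Y_i)\le M,\qquad \delta_n\to0.
\tag{5.1}
$$

The printed conclusion is that $\widetilde\psi_{t^*}$, $\psi_{t^*}^{\text{full info}}$ and $\psi_{t^*}$ converge in probability to one real number.

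The independence in (5.1) can be read as conditioning on the aggregated treatment or as setting it by intervention. Our examples satisfy both readings, even with $G_n$ in place of $A_{ij}$. They are verified in Appendices C and D.

**Proposition 5** (The printed theorem is false). *There is a model satisfying the printed hypotheses in which $\psi_{t^*}=1/2$ for every $n$, while $\psi_{t^*}^{\text{full info}}\to1/2$ and $\widetilde\psi_{t^*}\to3/4$ in probability.*

The step that fails is the last equality in [CV22, Appendix B], where setting $V_i$ is exchanged for observing it. The variable $V_i$ is built from the edges and from the other nodes' treatments. Independence of the outcome from the edges alone does not make $V_i$ unconfounded.

This example depends on an exact symmetry, and one could exclude it by reading the independence in (5.1) as separation in a causal diagram. That would not rescue the printed theorem. In parts (b)–(d) below, it fails with the perfect proxy $\lambda_i=C_i$.

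**Proposition 6** (Each correction is needed). *Consider the four additions that Theorem 4 uses to reach the printed conclusion:*

(a) *condition (i) of Theorem 2;*

(b) *a uniform bound on $\operatorname{Var}(Y_i^*)$;*

(c) *the graphon assumption;*

(d) *convergence of $\mu_n$.*

*For each of them, there is a model that satisfies the other three and all the printed hypotheses, but violates the printed conclusion.*

## 6 Related work

The model, the estimands and the target statement are due to Cristali and Veitch [CV22]. We know of no later proof or correction of their theorem.

**Adjustment for homophily.** Shalizi and Thomas [ST11] show that latent homophily and contagion are generically confounded, and Proposition 5 is an instance of their mechanism. Shalizi and McFowland III [SM16] remove this confounding by estimating latent positions in block models and latent space models.

**Sufficient reductions of confounders.** Edge sufficiency and outcome sufficiency are analogues of the balancing scores of Rosenbaum and Rubin [RR83] and the prognostic scores of Hansen [Han08]. Veitch et al. [VWB19] apply such reductions to network embeddings. The closest precedent for the first half of the proof of Theorem 2 is Sánchez-Becerra [San22, Theorem 2], who shows that a node's own covariates, with group characteristics, unconfound its exposure in a dyadic network. Liu [Liu26] assumes joint unconfoundedness of treatments and ties given observed covariates. The second half of our proof is the standard orthogonality computation for martingale differences, applied to leave-one-out $\sigma$-fields.

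**Limit theory on random networks.** Li and Wager [LW22] study treatment effects on graphon networks. Sturm and Wemheuer [SW24] bound correlations between neighborhoods in sparse inhomogeneous graphs, and Lunde [Lun26] proves asymptotic independence of subsamples under stability conditions. Appendix A keeps the second-moment plan of [CV22]. Its martingale step is an elementary version of Witsenhausen's tensorization of maximal correlation [Wit75].

## 7 Discussion

This paper makes three contributions:

1. a short proof that sufficient embeddings identify peer influence on any network, with an explicit error bound (Theorem 2 and Corollary 3);
2. concentration of the estimands on graphon networks under the original sparsity condition (Theorems 1 and 4);
3. counterexamples to the printed theorem, and to the corrected one with any single correction removed (Section 5).

The gain in simplicity lies in the identification step. We do not claim that Appendix A is simpler than its counterpart in [CV22]. That argument takes the summands at nodes without a common neighbor to be independent, which (2.1) does not imply, so a covariance bound has to be proved.

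Two questions remain. First, our results concern ideal proxies and the true functions $m_i$, and do not cover the error from learning them. Second, Proposition 6 shows that concentration requires some restriction on the network, but a condition weaker than the graphon assumption may suffice.

## A Proof of Theorem 1

Put $Z_i:=(C_i,\varepsilon_{Y_i})$, and let $X_i\in[0,1]$ be any function of $Z_i$ and row $i$ of $A$. We first show that

$$
\operatorname{Cov}(X_i,X_j)\le5\sqrt{\delta_n}\qquad(i\ne j).
\tag{A.1}
$$

By relabeling, take $(i,j)=(1,2)$.

Let $p_i:=\int w_n(C_i,c)\,dP_C(c)$, where $P_C$ is the common law of the attributes. Then $\mathbb Ep_3^2=\mathbb P(A_{13}=A_{23}=1)\le\delta_n$, and so

$$
\mathbb P(A_{12}=1)=\mathbb Ep_i\le\sqrt{\delta_n}.
$$

For $i=1,2$, let $F_i$ be $X_i$ recomputed with $A_{12}=0$. This changes the covariance by at most $\mathbb E|X_1-F_1|+\mathbb E|X_2-F_2|\le2\sqrt{\delta_n}$.

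Write a prime for conditioning on $(Z_1,Z_2)$. Since $\mathbb E'F_i$ depends only on $Z_i$, we have $\operatorname{Cov}(F_1,F_2)=\mathbb E\operatorname{Cov}'(F_1,F_2)$. Conditionally, the pairs $(A_{1k},A_{2k})$, $k\ge3$, are i.i.d., with means $p_1,p_2$ and $r:=\mathbb E'[A_{1k}A_{2k}]$. Revealing them in order gives the martingale expansions

$$
F_i-\mathbb E'F_i=\sum_{k=3}^n\alpha_{ik}(A_{ik}-p_i).
$$

Here $\alpha_{ik}$ is the change in $F_i$ when $A_{ik}$ is switched from $0$ to $1$, averaged over the later entries of the row. It is determined by $Z_i$ and the earlier entries, and $|\alpha_{ik}|\le1$. Increments with different $k$ are orthogonal, so

$$
p_i(1-p_i)\sum_k\mathbb E'\alpha_{ik}^2=\operatorname{Var}'(F_i)\le\frac14,
\qquad
\operatorname{Cov}'(F_1,F_2)=(r-p_1p_2)\sum_k\mathbb E'[\alpha_{1k}\alpha_{2k}].
$$

If $p_1,p_2\le1/2$, the inequality $2p_1p_2|\alpha_{1k}\alpha_{2k}|\le p_1^2\alpha_{1k}^2+p_2^2\alpha_{2k}^2$ bounds this covariance by $(n-2)r+(p_1+p_2)/4$. The covariance is also never larger than $1/4$. Thus, in all cases,

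$$
\operatorname{Cov}'(F_1,F_2)\le\min\{1,(n-2)r\}+\frac{p_1+p_2}{2}.
$$

The conditional probability that nodes $1$ and $2$ have a common neighbor is

$$
1-(1-r)^{n-2}\ge1-e^{-(n-2)r}\ge\tfrac12\min\{1,(n-2)r\}.
$$

Taking expectations gives $\operatorname{Cov}(F_1,F_2)\le2\delta_n+\sqrt{\delta_n}$, which proves (A.1). Consequently $\operatorname{Var}(\frac1n\sum_iX_i)\le\eta:=1/n+5\sqrt{\delta_n}$.

Now clip each $Y_i^*-\mathbb EY_i^*$ to $[-K,K]$. This changes it by at most $M/K$ in $L^1$, and the result has the form $K(2X_i-1)$ with $X_i$ as above. Centering the clipped parts and the remainders separately gives

$$
\mathbb E|\bar Y^*-\mu_n|\le2K\sqrt\eta+\frac{2M}K.
$$

The infimum over $K>0$ is $4\sqrt M\,\eta^{1/4}$. The theorem follows from (3.1) and Jensen's inequality. □

## B Proof of Corollary 3

The equivalence follows from (4.1). Suppose that $\psi_{t^*}^{\text{full info}}\to\psi$ in probability. Its variance is at most $\operatorname{Var}(\bar Y^*)\le M$, so it lies within $2\sqrt M$ of $\mu_n$ with probability at least $3/4$. Hence $\mu_n$ is bounded, and $\psi_{t^*}^{\text{full info}}$ is bounded in $L^2$. The convergence therefore holds in $L^1$, and

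$$
\mathbb E|\psi_{t^*}-\psi|\le\mathbb E|\psi_{t^*}^{\text{full info}}-\psi|\to0.\qquad\square
$$

## C Proof of Proposition 5

In this appendix and the next, the $C_i$ are fair bits and $t^*\equiv1$. Unless stated otherwise, $S_Y$ is the majority treatment among the neighbors, with value $1/2$ for a tie or an isolated node. Thus $v_i^*=1/2$ if $i$ is isolated, and $v_i^*=1$ otherwise.

List the nodes with $C_i=0$ in increasing order. Join the first to the second, the third to the fourth, and so on. Do the same for the nodes with $C_i=1$. At most two nodes are isolated, and $\delta_n=0$. Let $T_i=C_i$ with probability $3/4$, and $T_i=1-C_i$ otherwise. Set $Y_i=C_i$ and $\lambda_i=0$.

Flipping every $C_i$ preserves both $G_n$ and the law of $C$. So each $C_i$ is a fair bit independent of $G_n$. Given $G_n$, either $i$ is isolated and $V_i=1/2$, or $V_i$ is a copy of $C_i$ flipped with probability $1/4$. In both cases,

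$$
\mathbb P(Y_i=1\mid G_n,V_i)=\frac14+\frac{V_i}2.
\tag{C.1}
$$

Hence $Y_i\perp\!\!\!\perp G_n\mid(\lambda_i,V_i)$. Under any intervention the outcome is still $C_i$, which is independent of $G_n$. So both readings of the independence in (5.1) hold.

With positive probability node $i$ is the only node of its type, and with positive probability it is one of exactly two. So $V_i$ takes each of the values $0,1/2,1$ with positive probability, which is (ii). Condition (iii) and the variance bound are immediate.

By (C.1), $\widetilde\psi_{t^*}=\frac14+\frac1{2n}\sum_iv_i^*\to\frac34$. On the other hand, $\psi_{t^*}^{\text{full info}}=\frac1n\sum_iC_i\to\frac12$, and $\psi_{t^*}=\frac12$. □

## D Proof of Proposition 6

Let $H_n$ be an Erdős–Rényi graph with edge probability $n^{-2/3}$, independent of $C$. Each network below is a subgraph of $H_n$, so $\delta_n\le n^{-1/3}$. In $H_n$, the fraction of isolated nodes tends to $0$ in probability.

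**(a)** Keep the edges of $H_n$ whose endpoints have equal attributes. This is a graphon network, and a given node is isolated with probability $(1-n^{-2/3}/2)^{n-1}\to0$. Set $T_i=Y_i=C_i$ and $\lambda_i=0$.

Flipping all attributes shows again that $C_i\perp\!\!\!\perp G_n$. Also $V_i=C_i$ unless $i$ is isolated, so $\mathbb P(Y_i=1\mid G_n,V_i)=V_i$. All three values of $V_i$ have positive probability. The printed hypotheses therefore hold, the outcomes are bounded, and $\mu_n=1/2$. But $\widetilde\psi_{t^*}=\frac1n\sum_iv_i^*\to1$, while $\psi_{t^*}^{\text{full info}}\to1/2$.

In the remaining parts, $\lambda_i=C_i$, the treatments are independent fair bits independent of $(C,G_n)$, and $Y_i$ is a function of $(V_i,C_i)$. Then (i), (iii) and the independence in (5.1) are automatic. Given $C_i$, every neighborhood of $i$ and every treatment vector has positive probability, which gives (ii).

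**(b)** Take $G_n=H_n$, with degrees $d_i$. Let $V_i=d_i$ if all neighbors of $i$ are treated, and $V_i=0$ otherwise. Set $Y_i=(2C_i-1)2^{V_i/2}$. Then $\mathbb E[Y_i^2\mid G_n]\le1+2^{-d_i}2^{d_i}=2$ and $\mu_n=0$. However,

$$
\psi_{t^*}^{\text{full info}}=\frac1n\sum_i(2C_i-1)2^{d_i/2}.
$$

Given $G_n$ and $C_{-1}$, at least one of the two values of $C_1$ makes this at least $2^{d_1/2}/n$ in absolute value. Since $d_1/n^{1/3}\to1$ in probability, there is no finite limit.

**(c)** Let $G_n=H_n$ if $C_1=C_2$, and let $G_n$ be empty otherwise. Set $Y_i=V_i$. The outcomes are bounded and $\mu_n\to3/4$. But $\psi_{t^*}^{\text{full info}}$ tends to $1$ in probability on $\{C_1=C_2\}$, and equals $1/2$ on the complement.

**(d)** Let $G_n=H_n$ for even $n$. For odd $n$, thin $H_n$ independently to edge probability $n^{-2}$. Set $Y_i=V_i$. These are graphon networks with bounded outcomes. But $\psi_{t^*}^{\text{full info}}$ tends in probability to $1$ along even $n$, and to $1/2$ along odd $n$. □
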